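# A Tight Lower Bound on the Code-Length Penalty of Structural Maxent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural Maxent charges each unit of weight twice the Rademacher complexity $r$ of its feature family, plus a term of order $m^{-1/2}$ for a sample of size $m$. We ask whether its learning guarantee can be strengthened to a bound on cumulative log-loss with the same charge, which would make its objective a code length. We show that no constant multiple of $r$ suffices, and we determine the smallest charge that does. For finite domains and features bounded by $\Lambda$, in the worst case over feature families, it is exactly
$$2r+r\log(\Lambda/r).$$
The lower bound is built from nested list-decodable codes. It matches the upper bound up to a factor $1+o(1)$ when $r\gg\Lambda\log m/\sqrt m$ and the weights are large enough. It applies to every predictor, even for i.i.d. data drawn from the model. The same formula holds for conditional models whose inputs are known in advance, even if $r$ is measured on the worst labeling.

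## 1. Introduction

Maximum entropy estimation with $L_1$ regularization fits a Gibbs distribution $\mathsf p_{\mathbf w}$ to a sample and pays for the size of $\mathbf w$ (Dudík et al., 2007). The Structural Maxent models of Cortes et al. (2015) divide the features into families $H_1,\dots,H_p$ and charge the weights of $H_k$ at the rate $\beta_k=2\mathfrak R_m(H_k)+\beta$. Here $\mathfrak R_m$ is the Rademacher complexity and $\beta$ is a confidence term of order $m^{-1/2}$. With high probability over an i.i.d. sample, the log-loss of the solution on a fresh point exceeds that of any $\mathsf p_{\mathbf w}$ by at most $2\sum_k\beta_k\|\mathbf w_k\|_1$.

For a dictionary of $N$ features, a stronger kind of guarantee is known. A penalty of order $\Lambda\sqrt{(\log N)/m}$ is a valid code length (Barron et al., 2008; see also Chatterjee & Barron, 2014). This means that a single predictor has cumulative log-loss at most the penalized loss of every $\mathbf w$, up to a constant. Since Structural Maxent replaces this counting term by a Rademacher complexity, one may hope that the stronger guarantee carries over.

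We prove that it does not, and we find the exact shortfall. The right charge for a family of complexity $r$ is
$$\psi(r)=2r+r\log(\Lambda/r),\qquad \psi(0)=0. \tag{1}$$
Our main result, Theorem 1, constructs families on which no predictor does better. Theorem 2 shows that $\psi$ always suffices, so both coefficients in (1) are optimal. Theorem 4 treats conditional models with $c$ classes: at a fixed total complexity, the worst-case loss factor is $(1+o(1))\log\log c$. These results limit how far the guarantee of Cortes et al. (2015) can be strengthened. They do not contradict it.

The minimax cumulative log-loss regret is the logarithm of a sum introduced by Shtarkov (1987). Most general bounds on it use uniform or sequential covers (Opper & Haussler, 1999; Cesa-Bianchi & Lugosi, 2001; Bilodeau et al., 2020; Jia et al., 2025). Two results are closer to ours:

- Grünwald & Mehta (2019) bound it by Rademacher complexities when the losses lie in a fixed bounded range. In our setting the range grows with $\|\mathbf w\|_1$.
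- Augeri (2019, Proposition 2.4) bounds it by a universal constant times the Rademacher complexity, for arbitrary exponential tilts of the uniform measure on $\{-1,1\}^m$. This is a discrete analogue of a Gaussian inequality (Vitale, 1996), and it underlies her dimension-free mean-field approximation.

Our example shows that Augeri's inequality has no extension to general alphabets with a universal constant. We are not aware of an earlier lower bound of this kind, or of an earlier determination of (1).

Section 2 fixes the notation and Section 3 states the results. The proofs are in Appendices A–D.

## 2. Preliminaries

Domains and feature families are finite, priors have full support, and features take values in $[-\Lambda,\Lambda]$. Logarithms are natural, and $[n]=\{1,\dots,n\}$. Let $\mathbf\Phi_k$ list the features of $H_k$, and write $\mathbf w\cdot\mathbf\Phi=\sum_k\mathbf w_k\cdot\mathbf\Phi_k$.

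In the *unconditional model*, a sample consists of $m$ points of $\mathcal X$, and $\mathsf p_{\mathbf w}[x]\propto \mathsf p_0[x]e^{\mathbf w\cdot\mathbf\Phi(x)}$. In the *conditional model*, the inputs $x_1,\dots,x_m$ are fixed and known, a sample consists of their labels in $\mathcal Y$, and $\mathsf p_{\mathbf w}[y|x]\propto\mathsf p_0[y|x]e^{\mathbf w\cdot\mathbf\Phi(x,y)}$.

We treat both at once. A sample is written $S=(z_1,\dots,z_m)\in\mathcal Z^m$, where $\mathcal Z$ is $\mathcal X$ or $\mathcal Y$. Accordingly, $\mu_i$ stands for $\mathsf p_0$ or $\mathsf p_0[\cdot|x_i]$, and $h_i(z)$ for $h(z)$ or $h(x_i,z)$. The product distribution that $\mathbf w$ defines on $\mathcal Z^m$ is $\mathsf P_{\mathbf w}$.

With independent uniform signs $\sigma_i$, the empirical Rademacher complexity is
$$\widehat{\mathfrak R}_S(H)=\frac1m\,\mathrm E_\sigma\max_{h\in H}\Big|\sum_{i=1}^m\sigma_ih_i(z_i)\Big|.$$
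Its expectation over $S$ is $\mathfrak R_m(H)$. The absolute value amounts to closing $H$ under negation, which does not change the model.

A *predictor* is any distribution $\mathsf q$ on $\mathcal Z^m$, or equivalently any rule for predicting each $z_i$ from the preceding ones. Its regret against $\mathbf w$ is
$$\mathrm{Reg}_{\mathsf q}(S,\mathbf w)=\log\frac{\mathsf P_{\mathbf w}[S]}{\mathsf q[S]}.$$
Penalties $\beta_k\ge0$, possibly depending on $S$, are *valid with slack $\kappa$* if some predictor satisfies
$$\mathrm{Reg}_{\mathsf q}(S,\mathbf w)\le m\sum_k\beta_k\|\mathbf w_k\|_1+\kappa\qquad\text{for all }S,\mathbf w. \tag{2}$$

This is a property of the dual objective of Structural Maxent,
$$G_S(\mathbf w)=\frac1m\log\frac{\mathsf P_{\mathbf w}[S]}{\mathsf P_{\mathbf 0}[S]}-\sum_k\beta_k\|\mathbf w_k\|_1 .$$
Indeed, (2) says that $\mathsf q[S]\ge \mathsf P_{\mathbf 0}[S]\exp(m\sup_{\mathbf w}G_S(\mathbf w)-\kappa)$ for all $S$. Such a distribution exists if and only if
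$$\mathop{\mathrm E}_{S\sim\mathsf P_{\mathbf 0}}\Big[\exp\big(m\sup_{\mathbf w}G_S(\mathbf w)\big)\Big]\le e^{\kappa}. \tag{3}$$
This is Shtarkov's argument. It also shows that the minimax regret against a set $W$ of weights is $\log\sum_S\sup_{\mathbf w\in W}\mathsf P_{\mathbf w}[S]$.

## 3. Main results

### 3.1. Lower bound

**Theorem 1.** *Let $\epsilon\in(0,1]$, $m\ge2$, $B>0$, and*
$$100\,\epsilon^{-3/2}\,\frac{\Lambda\log m}{\sqrt m}\le r\le\Lambda .$$
*Put $b=2048\,\epsilon^{-2}\log m$ and*
$$L=\begin{cases}(1-\epsilon)\,mB\,\psi(r)-1&\text{if }Br\ge b,\\[2pt] (1-\epsilon)\,mB\,r\log(B\Lambda/b)-1&\text{if }Br<b.\end{cases}$$
*Each of the two models has an instance, with a uniform prior and a single family $H$, such that for every predictor $\mathsf q$ there is a vector $\mathbf w$ with $\|\mathbf w\|_1=B$ satisfying both of the following.*

1. *Some sample $S$ has $\widehat{\mathfrak R}_S(H)\le r$ and $\mathrm{Reg}_{\mathsf q}(S,\mathbf w)\ge L$.*
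2. *For $S\sim\mathsf P_{\mathbf w}$, we have $\mathfrak R_m(H)\le r$ and $\mathrm E[\mathrm{Reg}_{\mathsf q}(S,\mathbf w)]\ge L$.*

*In the conditional instance, $|\mathcal Y|\le e^{2B\Lambda}$, and $\widehat{\mathfrak R}_S(H)\le r$ holds for every labeling $S$.*

The second case of $L$ shows that the logarithm persists when the regret per round tends to zero. Fix $0<a<1/2$, and take $r=\Lambda m^{-a}$ and $B\Lambda=m^a/\log^2m$. Then $B\psi(r)\to0$, while $L=(1-\epsilon-o(1))\,mB\psi(r)$.

### 3.2. Matching upper bound

**Theorem 2.** *For every instance of either model and every $m$, there is a predictor $\mathsf q$ such that, for all $S$ and $\mathbf w$,*
$$\mathrm{Reg}_{\mathsf q}(S,\mathbf w)\le m\sum_{k=1}^p\|\mathbf w_k\|_1\bigg[\psi\big(\widehat{\mathfrak R}_S(H_k)\big)+\Lambda\sqrt{\frac{2\log(p+1)}m}\bigg]+1 .$$

The function $\psi$ is increasing and concave on $[0,\Lambda]$. For fixed $\mathbf w$, the bound therefore also holds in expectation with $\mathfrak R_m$ in place of $\widehat{\mathfrak R}_S$, and it matches both parts of Theorem 1 when $Br\ge b$.

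**Corollary 3.** *Let $\theta:[0,\Lambda]\to[0,\infty)$ be nondecreasing. In either model, consider the penalties*
$$\beta_k=\theta\big(\widehat{\mathfrak R}_S(H_k)\big)+\Lambda\sqrt{2\log(p+1)/m}.$$
*If $\theta\ge\psi$, they are valid with slack $1$ for every instance and every $m$. If $\theta(r)<\psi(r)$ for some $r$, then for every sufficiently large $m$ the left side of (3) is unbounded over the instances with $p=1$.*

*Proof.* The first claim is Theorem 2. For the second, note that $r>0$, and choose $\epsilon$ with $\theta(r)\le(1-3\epsilon)\psi(r)$. For large $m$, Theorem 1 applies and the additive term in $\beta_1$ is at most $\epsilon\psi(r)$. For $B\ge b/r$, part 1 of that theorem forces $\kappa\ge\epsilon mB\psi(r)-1$ in (2). Now let $B\to\infty$. ☐

In particular, no linear rule $\theta(r)=\lambda r$ is valid for all families with a bounded slack.

### 3.3. Number of classes

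Let $V(\Delta,c)$ be the supremum of the minimax regret per round,
$$\frac1m\min_{\mathsf q}\max_{S,\ \|\mathbf w\|_1\le B}\mathrm{Reg}_{\mathsf q}(S,\mathbf w).$$
The supremum is over all $m$, all $B$, and all conditional instances with one family $H$, at most $c$ classes, and $B\max_S\widehat{\mathfrak R}_S(H)\le\Delta$.

**Theorem 4.** *If $0<2\Delta\le\log c$, then $V(\Delta,c)\le\Delta\big(2+\log\frac{\log c}{2\Delta}\big)$. For every fixed $\Delta>0$,*
$$\lim_{c\to\infty}\frac{V(\Delta,c)}{\Delta\log\log c}=1 .$$

Hence any version of Augeri's inequality for alphabets of size $c$ needs a constant of at least $(1-o(1))\log\log c$, even if it uses the largest Rademacher complexity over all labelings.

## 4. Conclusion

Over arbitrary bounded feature families, the Structural Maxent penalty falls short of a code length by exactly $r\log(\Lambda/r)$. The features in our example are real-valued and specially built, so the example does not show that this term is needed for decision trees or monomials. The predictor of Theorem 2 depends on $m$, and we make no claim that it is efficient.

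Two questions remain open. One is whether the extra term is ever needed for binary features. The other is whether $V(\Delta,c)=O(\Delta\log\log c)$ holds uniformly as $\Delta\to0$.

## A. Codes

The following lemma supplies the codes used in the construction. Its proof is the standard random coding and expurgation argument of list decoding (see Elias, 1991). The quantitative form is that of the generalized Singleton bound (Shangguan & Tamo, 2020).

**Lemma 5.** *Let $n\ge m\ge2$, $1\le d\le m$ and $Q\ge1$ be integers. There is a nonempty code $C\subseteq[Q]^n$ with $|C|\ge\big(Q/(12enm)\big)^d$ such that:*

*(a) two distinct codewords agree in fewer than $d$ positions;*

*(b) for any set $I$ of $m$ positions and any $y\in[Q]^I$, at most $m-1$ codewords agree with $y$ in more than $d$ positions of $I$.*

*Proof.* Let $\gamma=(enm/Q)^d$. It is enough to obtain $|C|\ge1/(12\gamma)$. If $\gamma\ge1/12$, a single word suffices. Otherwise, draw $M=\lfloor1/(4\gamma)\rfloor\ge1/(8\gamma)$ independent uniform words.

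Define the number of *collisions* of $\ell$ words as the sum, over positions, of $\ell$ minus the number of distinct letters in that position. For $2\le\ell\le m$, call a set of $\ell$ of the drawn words *bad* if it has at least $(\ell-1)d$ collisions.

Expose the $\ell$ words one at a time. Each of the $(\ell-1)n$ letters after the first word repeats an earlier letter in its position with conditional probability at most $m/Q$. The set is therefore bad with probability at most
$$\binom{(\ell-1)n}{(\ell-1)d}\Big(\frac mQ\Big)^{(\ell-1)d}\le\gamma^{\ell-1}.$$
The expected number of bad sets is at most $\sum_{\ell\ge2}M^\ell\gamma^{\ell-1}\le M/3$. Fix an outcome with at most that many, and delete one word from each bad set. At least $2M/3\ge1/(12\gamma)$ words remain.

Since no bad pair remains, (a) holds, and the remaining words are distinct. If $m$ codewords each agreed with $y$ in at least $d+1$ positions of $I$, they would have at least $m(d+1)-m=md$ collisions and would form a bad set. This proves (b). ☐

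## B. Lower bound

This section proves Theorem 1. After rescaling features and weights, we may assume that $\Lambda=1$.

A label will have several levels, and a feature will guess one codeword per level. At a given point, the feature loses $\phi_j$ if its first wrong guess is at level $j$. A codeword of level $j$ can be freely fitted to only about $d_j$ points. The Rademacher complexity then sees roughly the largest rectangle $d_j\phi_j$, whereas a predictor pays for the whole area $\sum_jd_j(\phi_j-\phi_{j+1})$. Placing the points $(d_j,\phi_j)$ on a hyperbola produces the logarithm.

### B.1. Construction

Set
$$\delta=\frac\epsilon8,\quad s=(1-\delta)r,\quad N=\Big\lceil\frac{\log(1/s)}\delta\Big\rceil,\quad \alpha=\frac{\log(1/s)}N,\quad J=N+1.$$
Since $\log(1/s)\ge\delta$, we have $\delta/2\le\alpha\le\delta$. The assumption on $r$ gives $m\ge4000$, $2/m\le\delta$ and $s\ge m^{-1/2}$. It follows that
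$$J\le2+\frac{\log m}{2\delta}\le\frac{\log m}\delta\le m .$$

For $j\in[J]$, let $\phi_j=2e^{-(j-1)\alpha}$, so that $\phi_1=2$ and $\phi_J=2s$. Let $\phi_{J+1}=0$ and $a_j=\phi_j-\phi_{j+1}$. Let $d_j=\lceil sm/\phi_j\rceil$ for $j\le N$, and $d_J=m$. For all $j\in[J]$, we then have $1\le d_j\le m$ and
$$\phi_j\min(d_j,m/2)\le sm+2. \tag{4}$$
The inequality $1-e^{-\alpha}\ge(1-\delta)\alpha$ also gives
$$a_j\ge\frac{\delta\phi_j}4\ \ (j\le J),\qquad d_ja_j\ge(1-\delta)\alpha sm\ \ (j\le N),\qquad d_Ja_J=2sm. \tag{5}$$

Let $n=m^3$ and $Q_j=\lceil e^{Ba_j}/m^3\rceil$. Note that $Q_j\le e^{Ba_j}$. Let $C_j\subseteq[Q_j]^n$ be the code given by Lemma 5 with $d=d_j$, and define
$$\mathcal Y=[Q_1]\times\dots\times[Q_J],\qquad U=C_1\times\dots\times C_J.$$
Since $\sum_ja_j=2$, we have $|\mathcal Y|\le e^{2B}$.

For $u\in U$ and $x\in[n]$, write $u(x)=(u_1(x),\dots,u_J(x))\in\mathcal Y$. For $y=(y^1,\dots,y^J)\in\mathcal Y$, define
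$$h_u(x,y)=-1+\sum_{j=1}^Ja_j\,\mathbf 1\big[y^l=u_l(x)\text{ for all }l\le j\big]\ \in[-1,1].$$
Let $H=\{h_u:u\in U\}$.

The unconditional instance has domain $[n]\times\mathcal Y$. We call the two components of a point its input and its label. The conditional instance has inputs $x_i=i$. Both priors are uniform.

### B.2. Bound on the Rademacher complexity

We use Massart's lemma (Massart, 2000): for a finite set $T\subseteq[-1,1]^m$,
$$\mathrm E\max_{g\in T}\Big|\sum_i\sigma_ig_i\Big|\le\sqrt{2m\log(2|T|)}.$$

**Lemma 6.** *If the inputs $x_1,\dots,x_m$ are distinct, then $\widehat{\mathfrak R}_S(H)\le r-1/m$ for all labels $y_1,\dots,y_m$.*

*Proof.* Call $v\in C_j$ *heavy* if $v(x_i)=y_i^j$ for more than $d_j$ indices $i$. By Lemma 5(b), each level has at most $m-1$ heavy codewords.

Fix $u\in U$. Let $t$ be the first level at which $u_t$ is not heavy, with $t=J+1$ if there is none. Let $A_j=\{i:y_i^l=u_l(x_i)\text{ for all }l\le j\}$. The vector of values of $h_u$ on the sample is $g+g'$, where
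$$g=-\mathbf 1+\sum_{j<t}a_j\mathbf 1_{A_j},\qquad g'=\sum_{j\ge t}a_j\mathbf 1_{A_j}.$$

The vector $g\in[-1,1]^m$ is determined by the sequence of heavy codewords $u_1,\dots,u_{t-1}$. As $u$ varies, it takes at most $\sum_{j=0}^J(m-1)^j\le m^J$ values. By Massart's lemma,
$$\mathrm E\max_u|\sigma\cdot g|\le\sqrt{2m\log(2m^J)}\le2\sqrt{m/\delta}\,\log m .$$

If $t=J+1$, then $g'=0$. Otherwise, $|A_j|\le|A_t|\le d_t$ for all $j\ge t$. Let $\Sigma=|\sum_i\sigma_i|$. Neither sign occurs more than $(m+\Sigma)/2$ times, so for $j\ge t$,
$$\Big|\sum_{i\in A_j}\sigma_i\Big|\le\min(d_t,m/2)+\Sigma/2 .$$
Since $\sum_{j\ge t}a_j=\phi_t\le2$, inequality (4) gives $|\sigma\cdot g'|\le sm+2+\Sigma$ for every $u$. Using $\mathrm E\,\Sigma\le\sqrt m$, we obtain
$$m\,\widehat{\mathfrak R}_S(H)\le sm+2+\sqrt m+2\sqrt{m/\delta}\,\log m\le sm+4\sqrt{m/\delta}\,\log m-1 .$$
The assumption on $r$ gives $4\sqrt{m/\delta}\,\log m\le\delta rm$, and $s+\delta r=r$. ☐

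### B.3. Bound on the regret

**Lemma 7.** $(1-\delta)\log|U|-1\ge L$.

*Proof.* By Lemma 5 and the choice of $Q_j$,
$$\log|C_j|\ge d_j\big(Ba_j-\log(12em^7)\big)\ge d_j(Ba_j-8\log m).$$
Suppose that $B\phi_j\ge b=32\delta^{-2}\log m$. Then (5) gives $Ba_j\ge8\delta^{-1}\log m$, and hence
$$\log|C_j|\ge(1-\delta)Bd_ja_j. \tag{6}$$
At the other levels we use $\log|C_j|\ge0$.

If $Br\ge b$, then (6) holds at every level, because $\phi_j\ge2s\ge r$. By (5),
$$\log|U|\ge(1-\delta)^2Bsm\,(N\alpha+2)\ge(1-\delta)^3mB\psi(r).$$

If $Br<b$, we may assume that $B>b$, since otherwise $L\le-1$. Then $0<\log(B/b)<\log(1/r)\le N\alpha$. The first $\lceil\log(B/b)/\alpha\rceil$ levels thus satisfy both $j\le N$ and $B\phi_j\ge b$. By (5) and (6),
$$\log|U|\ge(1-\delta)^3mBr\log(B/b).$$
In both cases, the claim follows from $(1-\delta)^4\ge1-\epsilon$. ☐

*Proof of Theorem 1.* Let $\mathbf w^u$ put weight $B$ on $h_u$ and zero elsewhere. Fix an input $x$. There are $(Q_j-1)\prod_{l>j}Q_l$ labels whose first disagreement with $u(x)$ is at level $j$. Each has Gibbs weight $e^{-B\phi_j}$ relative to the label $u(x)$. Since $Q_j-1\le e^{Ba_j}/m^3$ and $Q_l\le e^{Ba_l}$, their total relative weight is at most $m^{-3}$.

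Given the input $x$, the label is therefore $u(x)$ with probability at least $1-J/m^3\ge1-m^{-2}$. These counts do not depend on $x$, so in the unconditional model the input is uniform on $[n]$. In that model, the $m$ inputs are distinct except with probability at most $m^2/n=1/m$.

Let $\mathcal S_u$ be the set of samples with distinct inputs and labels $y_i=u(x_i)$. In both models,
$$\mathsf P_{\mathbf w^u}[\mathcal S_u]\ge1-2/m\ge1-\delta .$$
The sets $\mathcal S_u$ are pairwise disjoint, by Lemma 5(a) and $d_j\le m$. Given $\mathsf q$, we can thus choose $u$ with $\mathsf q[\mathcal S_u]\le1/|U|$. Set $\mathbf w=\mathbf w^u$.

Some $S\in\mathcal S_u$ satisfies $\mathsf P_{\mathbf w}[S]/\mathsf q[S]\ge(1-\delta)|U|$. Its regret is at least $\log|U|-1\ge L$, and its complexity is at most $r$ by Lemma 6. This proves part 1.

For part 2, the expected regret is a relative entropy. The data processing inequality for the event $\mathcal S_u$ gives
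$$D(\mathsf P_{\mathbf w}\,\|\,\mathsf q)\ge\mathsf P_{\mathbf w}[\mathcal S_u]\log\frac1{\mathsf q[\mathcal S_u]}-\log2\ge(1-\delta)\log|U|-1\ge L .$$
Samples with a repeated input have total probability at most $1/m$ and complexity at most $1$, so Lemma 6 gives $\mathfrak R_m(H)\le r$. In the conditional instance the inputs are always distinct, so Lemma 6 covers every labeling. ☐

## C. Upper bound

This section proves Theorem 2. We reveal the sample in a random order, as in the pinning and correlation rounding arguments of Montanari (2008), Raghavendra & Tan (2012) and Jain et al. (2019). We then compare it with a posterior resample, a device also used by Mossel et al. (2022). Biased signs give the exact constants.

For $f=(f_1,\dots,f_m)$ with $f_i:\mathcal Z\to\mathbb R$, let $\mathsf p_{f,i}=\mu_ie^{f_i}/Z_{f,i}$, where $Z_{f,i}$ is the normalizer. Let $\mathsf P_f$ be the product of these distributions.

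For $\tau\in(0,1/2]$, let $\xi_1,\dots,\xi_m$ be independent, equal to $1$ with probability $\tau$ and to $-\tau/(1-\tau)$ otherwise. For a compact set $\mathcal F$ of such vectors $f$, define
$$\rho_\tau(\mathcal F,S)=\mathrm E_\xi\max_{f\in\mathcal F}\sum_i\xi_if_i(z_i),\qquad \Gamma(\mathcal F,S)=\rho_{1/2}(\mathcal F,S)+\int_0^{1/2}\frac{\rho_\tau(\mathcal F,S)}\tau\,d\tau .$$
We write $\mathrm{Ent}$ for Shannon entropy.

**Lemma 8.** *Let $S$ have any distribution on $\mathcal Z^m$, and let $f\in\mathcal F$ be a function of $S$. Then*
$$\mathrm{Ent}(S)+\mathrm E\log\mathsf P_f[S]\le\mathrm E\,\rho_{1/2}(\mathcal F,S)+\int_0^{1/2}\min\Big\{\frac{\mathrm E\,\rho_\tau(\mathcal F,S)}\tau,\ m\log|\mathcal Z|\Big\}d\tau .$$
*In particular, the left side is at most $\mathrm E\,\Gamma(\mathcal F,S)$.*

*Proof.* For a fixed set $A\subseteq[m]$ and $i\notin A$, let
$$e_i(A)=\mathrm{Ent}(z_i\mid z_A)+\mathrm E\log\mathsf p_{f,i}[z_i].$$
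Let $T_1,\dots,T_m$ be independent, uniform on $[0,1]$, and independent of $S$. Put $A_\tau=\{i:T_i<\tau\}$ and
$$e(\tau)=\sum_i\mathrm E\,e_i(A_\tau\setminus\{i\})=\frac1{1-\tau}\,\mathrm E\sum_{i\notin A_\tau}e_i(A_\tau).$$

Apply the chain rule for entropy in the order given by the $T_i$. When $T_i\ge1/2$, condition only on $z_{A_{1/2}}$, which can only increase the entropy. Averaging over $T$ yields
$$\mathrm{Ent}(S)+\mathrm E\log\mathsf P_f[S]\le\mathrm E\sum_ie_i\big(A_{\min(T_i,1/2)}\big)=\int_0^{1/2}e(\tau)\,d\tau+\tfrac12\,e(\tfrac12).$$
Clearly $e(\tau)\le m\log|\mathcal Z|$. It remains to show that $e(\tau)\le\mathrm E\,\rho_\tau(\mathcal F,S)/\tau$.

Fix $A$, and let $\nu_i$ be the conditional law of $z_i$ given $z_A$. The conjugacy between relative entropy and the log-partition function (Cortes et al., 2015, Lemma 6) gives, for every $f$,
$$\log Z_{f,i}\ge\langle\nu_i,f_i\rangle-D(\nu_i\,\|\,\mu_i).$$
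Moreover, $\mathrm E\,D(\nu_i\|\mu_i)=-\mathrm{Ent}(z_i\mid z_A)-\mathrm E\log\mu_i[z_i]$.

Draw $S'=(z'_1,\dots,z'_m)$ from the conditional law of $S$ given $z_A$, conditionally independently of $S$. The last two relations give
$$e_i(A)\le\mathrm E\big[f_i(z_i)-\langle\nu_i,f_i\rangle\big]=\mathrm E\big[f_i(z_i)-f_i(z'_i)\big]. \tag{7}$$

Now take $A=A_\tau$. Since $A$ is independent of $(S,f)$, and $z_i'=z_i$ for $i\in A$,
$$\frac1{1-\tau}\,\mathrm E\sum_{i\notin A}f_i(z_i)=\frac1\tau\,\mathrm E\sum_{i\in A}f_i(z_i)=\frac1\tau\,\mathrm E\sum_{i\in A}f_i(z'_i).$$
Let $\xi_i=1$ for $i\in A$ and $\xi_i=-\tau/(1-\tau)$ otherwise. Summing (7) over $i\notin A$ gives
$$e(\tau)\le\frac1\tau\,\mathrm E\sum_i\xi_if_i(z'_i)\le\frac1\tau\,\mathrm E\max_{g\in\mathcal F}\sum_i\xi_ig_i(z'_i).$$
For every value of $A$, the sample $S'$ has the same law as $S$. Thus $S'$ is independent of $\xi$, and the right side equals $\mathrm E\,\rho_\tau(\mathcal F,S)/\tau$. ☐

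**Lemma 9.** *For every family $H$ and sample $S$, we have $\Gamma(H\cup-H,S)\le m\,\psi(\widehat{\mathfrak R}_S(H))$.*

*Proof.* Let $r=\widehat{\mathfrak R}_S(H)$. Each $\xi_i$ has mean zero and lies in $[-1,1]$. We can therefore couple $\xi$ with independent uniform signs $\sigma$ so that $\mathrm E[\sigma\mid\xi]=\xi$. Jensen's inequality gives $\rho_\tau\le mr$.

Since $\mathrm E|\xi_i|=2\tau$, we also have $\rho_\tau\le2\tau m\Lambda$. Hence
$$\frac\Gamma m\le r+\int_0^{1/2}\min\Big\{\frac r\tau,2\Lambda\Big\}d\tau=2r+r\log\frac\Lambda r.\qquad☐$$

*Proof of Theorem 2.* First fix a compact set $\mathcal F$. Let $f^S$ maximize $\mathsf P_f[S]$ over $\mathcal F$, and define
$$\mathsf q_{\mathcal F}[S]=K^{-1}\,\mathsf P_{f^S}[S]\,e^{-\Gamma(\mathcal F,S)},$$
where $K$ is the normalizer. Taking logarithms and averaging over $S\sim\mathsf q_{\mathcal F}$ gives
$$\log K=\mathrm{Ent}(S)+\mathrm E\log\mathsf P_{f^S}[S]-\mathrm E\,\Gamma(\mathcal F,S),$$
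which is at most $0$ by Lemma 8. Therefore
$$\log\mathsf q_{\mathcal F}[S]\ge\log\mathsf P_f[S]-\Gamma(\mathcal F,S)\qquad\text{for all }S\text{ and }f\in\mathcal F. \tag{8}$$

To make the bound linear in the weights, we use randomized rounding as in Barron et al. (2008), applied here to the norms of the blocks. Let $\eta=\Lambda^{-1}\sqrt{2\log(p+1)/m}$. For $\mathbf n\in\{0,1,\dots\}^p$, let
$$\mathcal F_{\mathbf n}=\{\mathbf w\cdot\mathbf\Phi:\|\mathbf w_k\|_1\le\eta n_k\text{ for all }k\}.$$
The maximum of a linear functional over $\mathcal F_{\mathbf n}$ splits across the blocks. With $\psi_k=\psi(\widehat{\mathfrak R}_S(H_k))$, Lemma 9 then gives
$$\Gamma(\mathcal F_{\mathbf n},S)\le m\eta\sum_kn_k\psi_k. \tag{9}$$

Define
$$\mathsf q=\sum_{\mathbf n}\pi(\mathbf n)\,\mathsf q_{\mathcal F_{\mathbf n}},\qquad \pi(\mathbf n)=\prod_k\frac p{p+1}\,(p+1)^{-n_k}.$$
Then $\pi$ is a probability distribution, and $-\log\pi(\mathbf n)\le1+\log(p+1)\sum_kn_k$.

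Fix $S$ and $\mathbf w$. Independently for each $k$, round $\|\mathbf w_k\|_1/\eta$ to an adjacent integer $n_k$ without bias, so that $\mathrm{Var}(n_k)\le\|\mathbf w_k\|_1/\eta$. Set $\mathbf w'_k=\eta n_k\mathbf w_k/\|\mathbf w_k\|_1$, or $\mathbf w'_k=\mathbf 0$ if $\mathbf w_k=\mathbf 0$. Then $\mathrm E\,\mathbf w'=\mathbf w$ and $\mathbf w'\cdot\mathbf\Phi\in\mathcal F_{\mathbf n}$.

Along a direction of unit $L_1$ norm, the second derivative of $\mathbf v\mapsto-\log\mathsf P_{\mathbf v}[S]$ is a sum of $m$ variances, each at most $\Lambda^2$. Replacing the blocks one at a time and applying Taylor's formula gives
$$\mathrm E\log\mathsf P_{\mathbf w'}[S]\ge\log\mathsf P_{\mathbf w}[S]-\tfrac12m\Lambda^2\eta\|\mathbf w\|_1 .$$
Combine $\mathsf q\ge\pi(\mathbf n)\mathsf q_{\mathcal F_{\mathbf n}}$ with (8) and (9), and average over the rounding:
$$\mathrm{Reg}_{\mathsf q}(S,\mathbf w)\le1+\sum_k\|\mathbf w_k\|_1\Big[m\psi_k+\frac{\log(p+1)}\eta+\frac{m\Lambda^2\eta}2\Big].$$
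The last two terms in the bracket sum to $\Lambda\sqrt{2m\log(p+1)}$. ☐

## D. Dependence on the number of classes

*Proof of Theorem 4.* For the upper bound, let $\mathcal F=\{\mathbf w\cdot\mathbf\Phi:\|\mathbf w\|_1\le B\}$. Draw $S$ with probability proportional to $\max_{f\in\mathcal F}\mathsf P_f[S]$, and let $f$ be a maximizer. The left side of Lemma 8 then equals $\log\sum_S\max_{f\in\mathcal F}\mathsf P_f[S]$, which is the minimax regret.

As in Lemma 9, $\rho_\tau(\mathcal F,S)\le m\Delta$ for all $S$. The regret per round is thus at most
$$\Delta+\int_0^{1/2}\min\Big\{\frac\Delta\tau,\log c\Big\}d\tau=\Delta\Big(2+\log\frac{\log c}{2\Delta}\Big).$$

For the lower bound, fix $\epsilon\in(0,1)$ and rescale so that $\Lambda=1$. Take $B=\frac12\log c$, $r=\Delta/B$ and $m=\lceil B^4\rceil$. For large $c$, the assumptions of Theorem 1 hold and $Br=\Delta<b$. The conditional instance has at most $e^{2B}=c$ classes and satisfies $B\max_S\widehat{\mathfrak R}_S(H)\le\Delta$. Since $b=O(\epsilon^{-2}\log B)$,
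$$V(\Delta,c)\ge(1-\epsilon)\Delta\log(B/b)-1/m=(1-\epsilon-o(1))\,\Delta\log\log c .$$
As $\epsilon$ is arbitrary, the limit follows. ☐
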